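# The Price of Composite Marginal Likelihood for Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-breaking-then-composite-marginal-likelihood (RBCML) learns a random utility model from weighted pairwise comparisons. We ask how far it can be from the Cramér–Rao bound when its weights are chosen as well as possible. For the Plackett-Luce model, we give explicit weights that lose only an absolute constant factor, for every number $m$ of alternatives and every parameter. For Gaussian noise, the worst-case loss under the best weights is $\sqrt m$ up to logarithmic factors, and marginals of any fixed higher order do no better. We find the exact exponent for every noise density proportional to $e^{-|t|^\alpha}$ with $\alpha>1$. Under the uniform breaking, every symmetric log-concave noise has exponent at least $6-4\sqrt2$, and this constant is best possible.

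## 1. Introduction

In a *random utility model (RUM)*, an agent ranks $m$ alternatives by noisy utilities. The likelihood of a ranking is in general a high-dimensional integral. The RBCML framework of Zhao and Xia (2018) replaces it by a product of pairwise likelihoods. A *breaking* $\mathcal G$ weights each pair of positions, and a vector $\mathcal W$ weights each pair of alternatives.

Zhao and Xia determine which choices are consistent and give the asymptotic covariance. They leave open how to compute the optimal weights. We ask a prior question: **how good can the optimal weights be?**

**Our Contributions.** The *price* of an estimator is the largest ratio, over all contrasts of the parameters, of its asymptotic variance to the Cramér–Rao bound. Table 1 gives its worst case over the ground truth.

| Noise | Uniform weights | Best weights |
|---|---|---|
| Gumbel (Plackett-Luce) | $\Omega(m)$ | $\Theta(1)$ |
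| Gaussian | $\tilde\Omega(m^{2/3})$ | $\tilde\Theta(m^{1/2})$ |
| Density $\propto e^{-\lvert t\rvert^\alpha}$, $\alpha>1$ | exponent above $\gamma_\alpha$ | $\tilde\Theta(m^{\gamma_\alpha})$ |
| Any symmetric log-concave | | $\ge m^{6-4\sqrt2-o(1)}$ along a sequence of $m$ |

*Table 1. Worst-case price of RBCML. Tildes hide powers of $\ln m$, and $\gamma_\alpha$ is defined in (4).*

**Theoretical contributions.** The lower bounds (Theorems 1 and 2) need only one alternative that lies far from all the others. The matching upper bound (Theorem 3) rests on a bound for the Fisher information of a ranking that holds at every parameter (Lemma 3).

**Algorithmic contributions.** The weights in Theorems 3 and 4 are explicit and involve no expectation over rankings. For Plackett-Luce they are optimal up to a constant at every parameter. For Gaussian noise they attain the optimal worst-case exponent. Uniform weights are polynomially worse in both cases (Theorem 5).

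**Related Work and Discussions.** Consistent breakings were studied by Azari Soufiani et al. (2014). The closest efficiency guarantees are those of Hajek et al. (2014) and Khetan and Oh (2016) for Plackett-Luce. They bound the total squared error, with constants that grow at least exponentially in the range of the parameters. Han and Xu (2023) compare full and pairwise likelihoods for bounded parameters and rankings of bounded length. Vojnović and Yun (2017) treat top choices. Goswami (2026) compares the Plackett-Luce Fisher information with its pairwise counterpart at all parameters, within a factor $m-1$. Our upper bounds cover every contrast and have no dependence on the range.

At equal parameters, the Wilcoxon statistic has efficiency about $0.955$ for Gaussian noise (see Hodges and Lehmann, 1956). Our lower bounds show that no such guarantee holds uniformly in the parameters. They start from the classical variance of the Mann–Whitney statistic (see Hanley and McNeil, 1982). Xu et al. (2016) give examples in other models where a richer composite likelihood is less efficient.

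Several tools are borrowed. We use Prékopa's theorem that marginals of log-concave functions are log-concave, the Efron–Stein and Bennett inequalities (Boucheron et al., 2013), and counting-process martingales (Andersen and Gill, 1982). The choice of scale in Theorem 2 resembles the method of Pólya peaks. The integration by parts in Lemma 3 is the finite-dimensional Skorokhod identity.

## 2. Preliminaries

Let $m\ge3$. In $\mathrm{RUM}(f)$, alternative $a_i$ has utility $u_i=\theta_i+\varepsilon_i$, and alternatives are ranked by decreasing utility. The $\varepsilon_i$ are i.i.d. with a positive continuous density $f$, CDF $F$, and $\bar F=1-F$. Gumbel noise gives the Plackett-Luce model. Put
$$q(d)=\Pr(\varepsilon_1-\varepsilon_2>d),\qquad \psi=\frac{|q'|}{q(1-q)},\qquad \iota=\psi|q'|.$$

Given $n$ independent rankings, $\mathrm{RBCML}(\mathcal G,\mathcal W)$ maximizes the sum over rankings $R$ of
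$$\mathrm{CLL}(\theta,R)=\sum_{a_i\succ_R a_j}g_{\mathrm{pos}(i),\mathrm{pos}(j)}\,w_{ij}\ln q(\theta_j-\theta_i).$$
All weights are nonnegative, and $\mathcal G_u,\mathcal W_u$ denote the all-ones choices. The *position-$k$ breaking* joins position $k$ to every later position.

We call $(\mathcal G,\mathcal W)$ *admissible* if $\mathcal W$ is symmetric and connected, and

- for Plackett-Luce, $\mathcal G$ is a weighted union of position-$k$ breakings;
- for symmetric log-concave $f$, $\mathcal G=\mathcal G_u$.

Zhao and Xia (2018, Theorems 8 and 9) show that, up to scaling, these are exactly the consistent choices for Plackett-Luce and for symmetric log-concave $f$ with $(\ln f)'\to\infty$ at $-\infty$. For other symmetric $f$, the restriction to $\mathcal G_u$ is part of our definition.

For one ranking and at the ground truth, let $U=\nabla\mathrm{CLL}$, $H=-E\nabla^2\mathrm{CLL}$ and $J=\operatorname{Var}U$, and let $I$ be the Fisher information. These matrices annihilate $\mathbf 1$, and we invert them on $\mathbf 1^\perp$. An admissible RBCML has asymptotic covariance $\Sigma=H^{-1}JH^{-1}$ as $n\to\infty$ (Zhao and Xia, 2018, Theorem 5).

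**Definition 1 (Price).** An estimator with asymptotic covariance $\Sigma$ at $\theta$ has price $\max_{0\ne c\perp\mathbf 1}c^\top\Sigma c/c^\top I^{-1}c$. We set
$$\rho_m(f)=\sup_\theta\ \inf_{(\mathcal G,\mathcal W)\text{ admissible}}\ \text{price of }\mathrm{RBCML}(\mathcal G,\mathcal W)\text{ at }\theta .$$

The weights may depend on $\theta$, but knowledge of $\theta$ is not needed. Weights with price at most $\rho$ at a point have price at most $2\rho$ on a neighbourhood. Cut the parameter space into a locally finite family of cells whose closures lie in such neighbourhoods. A consistent pilot estimate from $o(n)$ held-out rankings then selects a cell whose closure contains $\theta$, with probability tending to one.

We write $A[x]=x^\top Ax$, $\Delta_{ij}=x_i-x_j$ and $d_{ij}=|\theta_i-\theta_j|$. Both upper bounds use the following implication:
$$J\preceq aH\ \text{ and }\ I\preceq bH\quad\Longrightarrow\quad\Sigma\preceq aH^{-1}\preceq ab\,I^{-1}.\tag{1}$$
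For $\mathcal G_u$, differentiation gives
$$x^\top U=\sum_{i<j}w_{ij}\psi(d_{ij})\Delta_{ij}\mathbf 1\{u_i>u_j\}+\text{const},\qquad H[x]=\sum_{i<j}w_{ij}\iota(d_{ij})\Delta_{ij}^2.\tag{2}$$

The notation $A\lesssim B$ means $A\le CB$, and $A\lessapprox B$ means $A\le C(\ln m)^CB$. Constants may depend on $f$ and on the order $k$ below, but not on $m$, $\theta$ or $x$. All lemmas are proved in the appendix.

## 3. Lower Bounds for Symmetric RUMs

**Definition 2 (Order).** An estimator has *order $k$* if it is a differentiable function of the empirical distributions of the relative orders of $k$-subsets, and it returns $\theta$ when given their exact distributions.

By the implicit function theorem, every admissible $\mathrm{RBCML}(\mathcal G_u,\mathcal W)$ has order 2.

The *outlier configuration* is $\theta=(-d,0,\dots,0)$. In it, let
$$Z=F(\varepsilon_1-d)=\Pr(a_1\succ a_2\mid\varepsilon_1),\qquad M_r(d)=EZ^r,$$
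so that $M_1=q$.

**Lemma 1.** Consider the outlier configuration.

(a) For each estimator of order $k$ there are $c_1,\dots,c_{k-1}$ with $|\sum_jc_jM_j'(d)|=1$ such that its price is at least $I[e_1]\operatorname{Var}(\sum_jc_jZ^j)$. For $k=2$ this reads
$$\text{price}\ \ge\ I[e_1]\operatorname{Var}(Z)/q'(d)^2.\tag{3}$$

(b) Let $f$ be symmetric and log-concave. If $d=t+s$, $\bar F(t)\le\frac18$ and $\frac1{16}\le(m-1)\bar F(s)\le\frac18$, then $I[e_1]\gtrsim\bar F(t)/d^2$.

For symmetric log-concave $f$, the function $\Phi(t)=-\ln(2\bar F(t))$ is a convex increasing bijection of $[0,\infty)$. Each $M_r$ is log-concave by Prékopa's theorem.

**Lemma 2.** For such $f$, let $r>0$, $d\ge0$ and $\varphi=\min_{0\le t\le d}\{\Phi(t)+r\Phi(d-t)\}$. Then
$$2^{-1-r}e^{-\varphi}\le M_r(d)\le(1+\varphi)e^{-\varphi}.$$

For $\alpha>1$ let $f_\alpha(t)\propto e^{-|t|^\alpha}$. The price $\rho_m$ does not depend on the scale of the noise, so $f_2$ covers the Gaussian case. Define $\mu$ and $\gamma_\alpha$ by
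$$\mu(r)=\min_{0\le t\le1}\{t^\alpha+r(1-t)^\alpha\}=\big(1+r^{-1/(\alpha-1)}\big)^{1-\alpha},\qquad \mu(\gamma_\alpha)=2\mu(1)-\mu(2).\tag{4}$$
The function $\mu$ is increasing and strictly concave with $\mu(0+)=0$, so $\gamma_\alpha\in(0,1)$ is well defined. Since $\Phi(t)=t^\alpha+O(\ln(2+t))$, Lemma 2 gives, for each fixed $r$,
$$\ln M_r(d)=-\mu(r)d^\alpha+O(\ln(2+d)).\tag{5}$$

**Example 1.** For $\alpha=2$ we have $\mu(r)=r/(1+r)$, so $\gamma_2=1/2$. As $\alpha\to\infty$ we have $2^{\alpha-1}\mu(r)\to\sqrt r$, so $\gamma_\alpha\to(2-\sqrt2)^2=6-4\sqrt2$.

**Theorem 1.** Fix $\alpha>1$ and $k\ge2$. For every large $m$ there is a parameter of $\mathrm{RUM}(f_\alpha)$ at which every estimator of order $k$ has price $\gtrapprox m^{\gamma_\alpha}$.

**Proof.** Write $\gamma=\gamma_\alpha$. Choose $s$ with $(m-1)\bar F(s)=1/8$, so that $s^\alpha=\ln m+O(\ln\ln m)$. Put $t=\gamma^{1/(\alpha-1)}s$ and $d=t+s$. Then $t^\alpha+\gamma s^\alpha=\mu(\gamma)d^\alpha$, and Lemma 1(b) gives
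$$I[e_1]\gtrapprox e^{-t^\alpha}\gtrapprox m^\gamma e^{-\mu(\gamma)d^\alpha}.$$

By (5) and strict concavity of $\mu$, the matrix with entries $\operatorname{Cov}(Z^i,Z^j)/\sqrt{M_{2i}M_{2j}}$, $1\le i,j<k$, tends to the identity. For large $m$, the coefficients in Lemma 1(a) therefore satisfy, by Cauchy–Schwarz,
$$\operatorname{Var}\Big(\sum_jc_jZ^j\Big)\ge\frac12\sum_jc_j^2M_{2j}\ge\frac12\Big(\sum_j\frac{(M_j')^2}{M_{2j}}\Big)^{-1}.$$
Log-concavity gives $|M_j'(d)|/M_j(d)\le-\ln M_j(d+1)\lessapprox1$. Hence $(M_j')^2/M_{2j}\lessapprox e^{-(2\mu(j)-\mu(2j))d^\alpha}$.

By concavity, $2\mu(r)-\mu(2r)$ increases in $r$, and it equals $\mu(\gamma)$ at $r=1$. So the variance is $\gtrapprox e^{\mu(\gamma)d^\alpha}$. Multiplying by $I[e_1]$ proves the theorem. ∎

For standard Gaussian noise, this outlier lies about $1.5\sqrt{2\ln m}$ below the rest. The Cramér–Rao bound for its distance from their mean is $\lessapprox m^{1/4}$. Every estimator of fixed order has asymptotic variance $\gtrapprox m^{3/4}$ for this distance.

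**Theorem 2 (Universal exponent).** For every positive symmetric log-concave density $f$,
$$\limsup_{m\to\infty}\frac{\ln\rho_m(f)}{\ln m}\ge6-4\sqrt2.$$

**Proof.** The function $\tau=\Phi^{-1}$ is concave, increasing and unbounded, with $\tau(0)=0$. Fix a small $\eta>0$. For $a>1$ define $a^*$ by $a^{-\eta}+(a^*)^{-\eta}=2$. Then $a^*\to1/a$ as $\eta\to0$.

For $A\ge1$, let $y$ minimize $\tau(y)+Ay^{-\eta}$ over $y>0$. For every $y_0>0$ we have $y^{-\eta}\le\tau(y_0)/A+y_0^{-\eta}$, so $y\to\infty$ as $A\to\infty$. Below, $A$ is large and constants may depend on $\eta$. Minimality gives
$$\tau(ay)\ge\tau(y)+Ay^{-\eta}(1-a^{-\eta})\qquad(a>0).\tag{6}$$
Put $d=2\tau(y)=O(y)$. Adding two instances of (6) gives
$$\tau(ay)+\tau(a^*y)\ge d.\tag{7}$$
We now bound the three factors in (3).

*The derivative.* By convexity of $\Phi$, Lemma 2 with $r=1$ has $\varphi=2y$, so $q(d)\le(1+2y)e^{-2y}$. At $d'=2\tau(2y)$ it gives $q(d')\ge e^{-4y}/4$. By (6), $d'-d\gtrsim y^{-\eta}$. Log-concavity gives $|q'(d)|/q(d)\le-\ln q(d')/(d'-d)$, and so $|q'(d)|\lesssim y^3e^{-2y}$.

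*The variance.* Let $\kappa=\sqrt2+2(\sqrt2)^*$. By (7) and Lemma 2, $M_2(d)\ge e^{-\kappa y}/8$. For small $\eta$ we have $\kappa<4$, so $\operatorname{Var}Z=M_2-q^2\gtrsim e^{-\kappa y}$.

*The information.* Let $K=1/(2-\sqrt2)\in(1,2)$. Put $s=\tau(Ky)$, $t=d-s$ and $m=1+\lfloor e^{Ky}/4\rfloor$. Concavity gives $t\ge(2-K)\tau(y)\to\infty$, and (7) gives $\Phi(t)\le K^*y$. Lemma 1(b) therefore applies and yields $I[e_1]\gtrsim y^{-2}e^{-K^*y}$.

By (3), $\ln\rho_m(f)\ge(4-\kappa-K^*)y-O(\ln y)$, while $\ln m=Ky+O(1)$. Let $A\to\infty$ and then $\eta\to0$. The resulting bound is $(2-\sqrt2)/K=6-4\sqrt2$. ∎

## 4. Matching Weights for Symmetric RUMs

Fix $f=f_\alpha$. Write $\gamma=\gamma_\alpha$, $\nu=\mu(2)-\mu(1)$ and $L=\ln m$.

Cut the real line into bins of width $1/L$. Let $N_i$ be the number of parameters in the bin of $\theta_i$, and let $N_{ij}=\max(N_i,N_j)$. Number the occupied bins from left to right. Call $i,j$ *near* if their bin numbers differ by at most $\lceil L^3\rceil$. Define
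$$w_{ij}=\frac{\mathbf 1\{i,j\text{ near}\}}{1+N_{ij}\exp(-\nu d_{ij}^\alpha)}.\tag{8}$$
For standard Gaussian noise, the exponential becomes $e^{-d_{ij}^2/12}$. Consecutive parameters are near, so $\mathcal W$ is connected.

**Theorem 3.** With the weights (8), $\mathrm{RBCML}(\mathcal G_u,\mathcal W)$ has price $\lessapprox m^{\gamma_\alpha}$ at every $\theta$.

**Corollary 1.** We have $\rho_m(f_\alpha)=\tilde\Theta(m^{\gamma_\alpha})$. In particular the Gaussian price is $\tilde\Theta(\sqrt m)$, and by Example 1 the constant in Theorem 2 is best possible.

Let $\beta(t)=(1+|t|)^{\alpha-1}$. We have $f(t)/\bar F(t)\asymp\beta(t)$ for $t\ge0$. The function $-\ln q$ is convex, and comparing its values at $d/2$, $d$ and $2d$ by (5) shows that its derivative is $\asymp\beta(d)$. Hence, for $d,z\ge0$ and a constant $c>0$,
$$\psi(d)\asymp\beta(d),\qquad\iota(d)\asymp\beta(d)^2q(d),\qquad\iota(d+z)\lesssim e^{-cz}\iota(d).\tag{9}$$

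**Lemma 3 (Information in a ranking).** For every $\theta$ and $x$, we have $I[x]\lessapprox\sum_{i\ne j}\zeta_{ij}\Delta_{ij}^2$, where
$$\zeta_{ij}=E\left[\frac{\big(\beta(\varepsilon_i)^2+\beta(d_{ij})^2\big)\,\bar F(|u_i-\theta_j|)}{1+\sum_{l=1}^m\bar F(|u_i-\theta_l|)}\right].$$

**Proof of Theorem 3.** Assume $\theta_1\le\dots\le\theta_m$. We verify the two hypotheses of (1).

*Step 1: $J[x]\lessapprox H[x]$.* For $i<j$ let $\chi_{ij}=\chi_{ji}=\mathbf 1\{u_i>u_j\}$, which has mean $q(d_{ij})$. By the Efron–Stein inequality, $J[x]$ is at most the sum over $i$ of the second moment of the terms of (2) that involve $i$. These terms come from $O(L^3)$ bins. Apply Cauchy–Schwarz across bins and then within each bin:
$$J[x]\lessapprox\sum_{i\ne j}w_{ij}\psi(d_{ij})^2\Delta_{ij}^2\sum_{l\in\mathrm{bin}(j),\,l\ne i}w_{il}E[\chi_{ij}\chi_{il}].$$
Write $d=d_{ij}$. By (2) and (9), it suffices to show that the inner sum is $\lessapprox q(d)$.

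The term $l=j$ is at most $q(d)$. If $i$ and $j$ share a bin, then $q(d)\gtrsim1$ and $w_{il}\lesssim1/N_j$, which suffices. Otherwise $E[\chi_{ij}\chi_{il}]\le M_2(\min(d,d_{il}))$ for $l\neq j$. Since $|d-d_{il}|\le1/L$, (5) gives
$$E[\chi_{ij}\chi_{il}]/q(d)\lesssim(2+d)^C\exp\big(-\nu d^\alpha+C\beta(d)/L\big).$$
If $d^\alpha\le2L/\nu$, this is $\lessapprox e^{-\nu d^\alpha}$, while $w_{il}\lesssim e^{\nu d^\alpha}/N_j$. If $d^\alpha>2L/\nu$, it is $\lesssim e^{-\nu d^\alpha/2}\le1/m$, while $w_{il}\le1$. Summing over $l$ finishes the step.

*Step 2: $\zeta_{ij}\lessapprox m^\gamma w_{ij}\iota(d)$ for near pairs.* First drop the denominator of $\zeta_{ij}$. The event $|\varepsilon_i|\le d$ contributes $\lesssim\beta(d)^2q(d)$. Its complement contributes $\lesssim\beta(d)^2\bar F(d)\le2\beta(d)^2q(d)$. So for all pairs,
$$\zeta_{ij}\lesssim\iota(d).\tag{10}$$
This settles the case $N_{ij}e^{-\nu d^\alpha}\le1$, in which $w_{ij}\ge1/2$.

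In the other case $d^\alpha\le L/\nu$. Since $\mu(1)-\nu=\mu(\gamma)$, (5) and (9) give
$$w_{ij}\iota(d)\gtrapprox N_{ij}^{-1}e^{-\mu(\gamma)d^\alpha}.$$
Choose $r\in\{i,j\}$ with $N_r=N_{ij}$. Where $\bar F\ge1/m$, a shift by $1/L$ changes $\bar F$ by a bounded factor. Therefore
$$1+\sum_l\bar F(|u_i-\theta_l|)\gtrsim1+N_r\bar F(|u_i-\theta_r|)\ge\big(N_r\bar F(|u_i-\theta_r|)\big)^{1-\gamma}.$$
Insert this into $\zeta_{ij}$, and substitute $t\mapsto d-t$ in the integral if $r=i$. For either choice of $r$,
$$\zeta_{ij}\lesssim N_{ij}^{\gamma-1}\int(2+d+|t|)^Ce^{-|t|^\alpha-\gamma|d-t|^\alpha}\,dt\lessapprox N_{ij}^{\gamma-1}e^{-\mu(\gamma)d^\alpha}.$$
The last bound uses (4) on $|t|\le d$ and the factor $e^{-|t|^\alpha}$ elsewhere. As $N_{ij}\le m$, the step follows.

*Step 3: the other pairs.* If $i<j$ are not near and $i\le k<j$, then $d_{ij}-d_{k,k+1}\ge(L^3-2)/L$. By (9), (10) and $w_{k,k+1}\ge1/(m+1)$,
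$$\zeta_{ij}+\zeta_{ji}\lesssim m^{-3}w_{k,k+1}\iota(d_{k,k+1}).$$
Also $\Delta_{ij}^2\le m\sum_{k=i}^{j-1}\Delta_{k,k+1}^2$. So these pairs together contribute $\lesssim H[x]$ to the sum in Lemma 3.

Steps 2 and 3 give $I[x]\lessapprox m^\gamma H[x]$, and (1) completes the proof. ∎

## 5. Constant Price for the Plackett-Luce Model

Let $\lambda_i=e^{\theta_i}$, with $\lambda_1\ge\dots\ge\lambda_m$. The ranking is the order in which independent exponential clocks $T_i$ of rates $\lambda_i$ ring. Put
$$Y_i(t)=\mathbf 1\{T_i\ge t\},\quad y_i(t)=e^{-\lambda_it},\quad N(t)=\sum_i(1-Y_i(t)),\quad\bar N(t)=EN(t).$$

The full likelihood equations divide each comparison by the total rate of the alternatives not yet ranked. A breaking cannot see this total, but a position approximately reveals the time. We let $\mathcal G$ follow the slow changes of the total and let $\mathcal W$ absorb the rest.

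**Blocks.** For a power of two $\Lambda$, the *class* $\Lambda$ is $\{i:\Lambda/2<\lambda_i\le\Lambda\}$. For a nonempty class let
$$n(\Lambda)=\#\{i:\Lambda/4<\lambda_i\le\Lambda\},\qquad\ell(\Lambda)=\frac{1+\ln n(\Lambda)}{2\Lambda}.$$
Scan the nonempty classes in decreasing order. The first opens block $\mathcal B_1$. A later class opens a new block if its $\ell$ exceeds twice that of the class which opened the current block. Otherwise it joins the current block.

Let $\Lambda_b$ open $\mathcal B_b$, for $b=1,\dots,B$, and let $\Lambda_b=0$ for $b>B$. Put $s_0=0$ and
$$s_b=\ell(\Lambda_b),\qquad\mathcal L_b=\{i:\lambda_i\le\Lambda_b\},\qquad S_b(t)=\sum_{i\in\mathcal L_b}\lambda_iy_i(t).$$
*Phase $b$* is the interval $[s_{b-1},s_b]$. By construction, if $i$ lies in a class $\Lambda$ of block $\mathcal B_b$, then
$$s_b>2s_{b-1},\qquad1+\ln n(\Lambda)\le4\Lambda s_b,\qquad\lambda_is_b\ge\tfrac18,\qquad\lambda_i>\Lambda_{b+1}\ge2\Lambda_{b+2}.\tag{11}$$
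For $t\le s_b$ we have $S_b(t)\ge\frac14n(\Lambda_b)\Lambda_be^{-\Lambda_bs_b}\ge\frac17\Lambda_b\sqrt{n(\Lambda_b)}$, and also $\Lambda_bt\le\sqrt{n(\Lambda_b)}$. Hence
$$7S_b(t)\ge\max(\Lambda_b,\Lambda_b^2t)\qquad(t\le s_b).\tag{12}$$

**Weights.** Let $v_1=1$ and $v_{b+1}=v_bS_b(s_b)/S_{b+1}(s_b)$, an increasing sequence. Let $\Gamma(t)=1/(v_bS_b(t))$ in phase $b$, and keep $\Gamma$ constant after $s_B$. Then $\Gamma$ is continuous and nondecreasing, and $(\ln\Gamma)'\le\Lambda_b$ in phase $b$. Put $g=\Gamma\circ\bar N^{-1}$ on $[0,m]$.

- $\mathcal G$ gives weight $g(k-1)$ to the position-$k$ breaking.
- $\mathcal W$ has $w_{ij}=(\lambda_i+\lambda_j)v_{ij}$, where $v_{ij}=v_{\min(b,b')}$ for $i\in\mathcal B_b$ and $j\in\mathcal B_{b'}$.

**Example 2.** At $\theta=0$, position $k$ has weight $1/(m-k+1)$ until order $\sqrt m$ alternatives remain, and the weight is constant afterwards. This is essentially the breaking of Khetan and Oh (2016), truncated near the bottom.

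**Theorem 4.** There is an absolute constant $C$ such that, for every $m$ and every Plackett-Luce parameter $\theta$, these weights have price at most $C$.

Let $G(t)=g(N(t))$ be the breaking weight in force at time $t$. We need two lemmas.

**Lemma 4 (Position as a clock).** For all $t$ and $i\ne j$, we have $EG(t)^2\lesssim\Gamma(t)^2$ and $E[G(t)\mid Y_i(t)=Y_j(t)=1]\gtrsim\Gamma(t)$.

**Lemma 5.** For all $t$, we have $\Gamma(t)\sum_bv_b\sum_{i\in\mathcal B_b}\lambda_iy_i(t)\lesssim1$.

**Proof of Theorem 4.** Fix $x$. For $z\in[0,\infty)^m$ let
$$D(z)=\min_h\sum_iz_i(x_i-h)^2=\frac{\sum_{i<j}z_iz_j\Delta_{ij}^2}{\sum_iz_i},\qquad D(0)=0.$$
The function $D$ is concave and nondecreasing in $z$.

We have $x^\top U=\sum_iG(T_i)\sum_jY_j(T_i)v_{ij}\lambda_j\Delta_{ij}$. Its compensator vanishes because $\Delta_{ij}=-\Delta_{ji}$, so it is the terminal value of a martingale. The same holds for the full score, whose jump at $T_i$ is $x_i-\sum_j\lambda_jY_jx_j/\sum_j\lambda_jY_j$. The martingale isometry gives
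$$J[x]=\int_0^\infty E\Big[G^2\sum_i\lambda_iY_i\Big(\sum_jY_jv_{ij}\lambda_j\Delta_{ij}\Big)^2\Big]dt,\qquad I[x]=\int_0^\infty ED\big((\lambda_iY_i)_i\big)\,dt.$$
Differentiating CLL twice and applying Lemma 4 gives
$$H[x]=\sum_{i<j}v_{ij}\lambda_i\lambda_j\Delta_{ij}^2\int_0^\infty E[GY_iY_j]\,dt\gtrsim\sum_{i<j}v_{ij}\lambda_i\lambda_j\Delta_{ij}^2\int_0^\infty\Gamma y_iy_j\,dt.\tag{13}$$

*Step 1: $J[x]\lesssim H[x]$.* By Cauchy–Schwarz,
$$J[x]\le\sum_{i\ne j}v_{ij}\lambda_i\lambda_j\Delta_{ij}^2\int_0^\infty E\Big[G^2Y_iY_j\sum_{l\ne i}v_{il}\lambda_lY_l\Big]dt.$$
Conditioning clocks not to have rung makes $G$ stochastically smaller. So by Lemmas 4 and 5, the integrand is $\lesssim y_iy_j(\Gamma+v_{ij}\lambda_j\Gamma^2)$. With $\lambda=\lambda_i+\lambda_j$, it remains to show that
$$v_{ij}\lambda\int_0^\infty\Gamma^2e^{-\lambda t}dt\lesssim\int_0^\infty\Gamma e^{-\lambda t}dt.$$

Let $b$ be the last index with $\Lambda_b\ge\lambda/4$. Then $v_{ij}\le v_b$, and (12) gives $v_{ij}\lambda\Gamma(s_b)\le28$. This handles $t\le s_b$. After $s_b$ we have $(\ln\Gamma)'\le\lambda/4$, so
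$$\int_{s_b}^\infty\Gamma^2e^{-\lambda t}dt\le\frac2\lambda\Gamma(s_b)^2e^{-\lambda s_b}\le2\Gamma(s_b)\int_{s_b}^\infty\Gamma e^{-\lambda t}dt.$$
This handles $t>s_b$.

*Step 2: $I[x]\lesssim H[x]$.* Let $D_b(t)$ be $D$ evaluated at $(\lambda_iy_i(t)\mathbf 1\{i\in\mathcal L_b\})_i$. It is nonincreasing in $t$. Since $v_{ij}\ge v_b$ on $\mathcal L_b$, (13) gives
$$H[x]\gtrsim Q:=\sum_b\int_{s_{b-1}}^{s_b}D_b(t)\,dt\ge\frac12\sum_bs_bD_b(s_b).$$

Expand $I[x]$ as a sum over pairs. At a time $t\in(21s_{b-1},21s_b]$, the pairs inside $\mathcal L_b$ contribute at most $D_b(t)\le D_b(t/21)$. Here we restricted the denominator to $\mathcal L_b$ and used Jensen's inequality. These contributions total at most $21Q$. What remains is
$$\sum_b\sum_{i\in\mathcal B_b}\sum_{j>i}\lambda_i\lambda_j\Delta_{ij}^2\int_{21s_b}^\infty E\frac{Y_iY_j}{\sum_l\lambda_lY_l}\,dt.\tag{14}$$

Let $i$ lie in class $\Lambda$ of $\mathcal B_b$. Write $s=s_b$ and $S^\Lambda=\sum_{\lambda_l\le\Lambda}\lambda_ly_l$. Given $Y_i=Y_j=1$, the denominator is at least $\Lambda/2+\sum_{\lambda_l\le\Lambda/4}\lambda_lY_l$. For $t\ge s$, Lemma 6 in the appendix gives
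$$E\frac{Y_iY_j}{\sum_l\lambda_lY_l}\le\frac{4y_i(t)y_j(t)}{\Lambda+S^{\Lambda/4}(t)}\le\frac{4y_i(s)y_j(s)\,e^{-\Lambda(t-s)/4}}{\Lambda+S^{\Lambda/4}(s)}.$$
By (11), we have $1/\Lambda\le4s$ and
$$S^\Lambda(s)\le n(\Lambda)\big(\Lambda+S^{\Lambda/4}(s)\big)\le e^{4\Lambda s}\big(\Lambda+S^{\Lambda/4}(s)\big).$$
So the integral in (14) is at most $64se^{-\Lambda s}y_i(s)y_j(s)/S^\Lambda(s)$.

Sum over $i$ in the class and over $j>i$. By monotonicity of $D$, the result is at most $64se^{-\Lambda s}D_b(s)$. The factors $e^{-\Lambda s}$ have a bounded sum over the classes of the block, since $\Lambda s\ge1/4$ and the $\Lambda$ are distinct powers of two. Hence (14) is $\lesssim\sum_bs_bD_b(s_b)\le2Q$.

The theorem now follows from (1). ∎

## 6. The Price of Uniform Weights

**Theorem 5.** In the worst case over $\theta$, the following hold.

(a) For $f_\alpha$, $\mathrm{RBCML}(\mathcal G_u,\mathcal W_u)$ has price $\gtrapprox m^{2-\mu(2)/\mu(1)}$. This exponent exceeds $\gamma_\alpha$, and it equals $2/3$ for Gaussian noise.

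(b) For Plackett-Luce, $\mathrm{RBCML}(\mathcal G_u,\mathcal W_u)$ has price $\gtrsim m$.

(c) For Plackett-Luce, $\mathcal G_u$ with the best $\mathcal W$ has price at least $\frac12\ln m$.

**Proof.** For (a) and (b) we may assume that $m$ is large. Take $\theta=(-d,-d,0,\dots,0)$ with $(m-2)q(d)=1$, and let $x=e_1-e_2$. By symmetry $x$ is an eigenvector of $I$, $H$ and $J$. So the price is at least $I[x]J[x]/H[x]^2$.

The comparison of $a_1$ with $a_2$ alone gives $I[x]\ge4\iota(0)$. By (2), $H[x]=4\iota(0)+2(m-2)\iota(d)$, and
$$E[x^\top U\mid\varepsilon_1]=2\psi(0)F(\varepsilon_1)+(m-2)\psi(d)Z+\text{const}.$$
Both terms increase in $\varepsilon_1$, so they are positively correlated. Hence $J[x]\ge(m-2)^2\psi(d)^2\operatorname{Var}Z$.

(a) Here $\mu(1)d^\alpha=\ln m+O(\ln\ln m)$. By (5) and (9), $H[x]\lessapprox1$ and $J[x]\gtrapprox m^{2-\mu(2)/\mu(1)}$. The exponent equals $\mu(\gamma_\alpha)/\mu(1)$, which exceeds $\gamma_\alpha$ by strict concavity.

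(b) With $\lambda=e^{-d}$ we have $Z=e^{-T_1}$, so $M_r=\lambda/(r+\lambda)$. Also $\psi=1$. Thus $H[x]\le3$ and $J[x]\gtrsim m$.

(c) Take the outlier configuration and let $\lambda=e^{-d}\to0$. Then $\operatorname{Var}(Z)/q'(d)^2\sim1/(2\lambda)$. The formula for $I$ in Section 5 gives $I[e_1]/\lambda\to E\max_{j\ge2}T_j=\sum_{k<m}1/k\ge\ln m$. Now apply (3). ∎

## 7. Summary and Future Work

With suitable weights, RBCML is within a constant factor of full efficiency for Plackett-Luce. For symmetric log-concave noise under the uniform breaking, a polynomial loss is unavoidable, and we found its exponent for every $f_\alpha$.

These results concern asymptotic variance as $n\to\infty$ for each $m$. The upper bounds also apply to the total squared error, while the lower bounds concern single contrasts. Our proof of Theorem 4 gives a very large constant, and the best one is open. So are the exact logarithmic factor in Corollary 1 and the best price for weights that do not depend on $\theta$.

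## Appendix: Proofs

**Lemma 6.** If $S$ is a sum of independent variables $X_l\in[0,a]$, then $E\frac1{a+S}\le\frac2{a+ES}$.

**Proof.** By independence and $a+S-X_l\ge S$,
$$ES\cdot E\frac1{a+S}\le\sum_lE\frac{X_l}{a+S-X_l}\le1.$$
Add the inequality $aE\frac1{a+S}\le1$. ∎

**Proof of Lemma 1.** (a) Let $c=e_1-\frac1{m-1}\sum_{j\ge2}e_j$. Symmetry and $I\mathbf 1=0$ give $Ie_1=I[e_1]c$. Hence $c^\top I^{-1}c=1/I[e_1]$.

By the delta method, the asymptotic variance of $c^\top\hat\theta$ is $\operatorname{Var}T$, where $T$ is a sum of functions of the relative orders of $k$-subsets and $\partial_{\theta_1}ET=1$. Given $\varepsilon_1$, the number of alternatives that $a_1$ beats among $k-1$ others is $\mathrm{Binomial}(k-1,Z)$, and those others are in uniformly random order. So $E[T\mid\varepsilon_1]=\sum_{j<k}c_jZ^j$, with coefficients that stay fixed when $d$ varies and $T$ is held fixed. Differentiating the mean gives $|\sum_jc_jM_j'|=1$. Finally, $\operatorname{Var}T\ge\operatorname{Var}E[T\mid\varepsilon_1]$.

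(b) Let $P(d)=\Pr(\varepsilon_1-\min_{j\ge2}\varepsilon_j>d)$, the probability that $a_1$ is not last. The minimum has the log-concave density $(m-1)f\bar F^{m-2}$, so $P$ is log-concave. Splitting on whether $\varepsilon_1>t$ gives
$$(1-e^{-1/16})\bar F(t)\le P(d)\le\bar F(t)+(m-1)\bar F(s)\le\tfrac14.$$
Since $P(0)\ge1/2$, log-concavity gives $|P'(d)|/P(d)\ge(\ln2)/d$. The ranking is at least as informative as this one event, so $I[e_1]\ge P'(d)^2/P(d)\gtrsim\bar F(t)/d^2$. ∎

**Proof of Lemma 2.** On the event $\varepsilon_1\ge t$ we have $Z\ge\bar F(d-t)$, which gives the lower bound.

For the upper bound, $\xi=\Phi(|\varepsilon_1|)$ is a standard exponential variable. If $|\varepsilon_1|\le d$, then $Z^r\le e^{-r\Phi(d-|\varepsilon_1|)}\le e^{\xi-\varphi}$. Otherwise $\xi\ge\Phi(d)\ge\varphi$. In both cases $Z^r\le\min(1,e^{\xi-\varphi})$, whose mean is $(1+\varphi)e^{-\varphi}$. ∎

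**Proof of Lemma 3.** We subtract from the shift $x$ a motion of the utilities that preserves their order.

*The vector field.* Let $\Psi=\ln(F/\bar F)$. Then $\Psi'\asymp\beta$, and $\Psi(\varepsilon_j)$ is standard logistic. Define
$$s_{ij}=u_i-\theta_j,\qquad z_{ij}=\Psi(s_{ij})-\Psi(\varepsilon_j),\qquad k_{ij}=\operatorname{sech}^2z_{ij},\qquad\omega_{ij}=\frac{k_{ij}}{\sum_lk_{il}}.$$
Note that $k_{ii}=1$. Put $h_i=\sum_j\omega_{ij}x_j$ and $X_i=x_i-h_i$. These are bounded $C^2$ functions of $u$ whose derivatives grow polynomially.

If $u_i=u_{i'}$, then $h_i=h_{i'}$. So $h$ is tangent to the walls of the region of utilities that produce a given ranking $R$. Let $\mathbf f$ be the joint density of $u$. The divergence theorem gives
$$x^\top\nabla_\theta\Pr(R)=-\int_R\operatorname{div}(\mathbf fx)=-\int_R\operatorname{div}(\mathbf fX)=E\Big[\sum_i\delta_i;R\Big],$$
where $\delta_i=-(\ln f)'(\varepsilon_i)X_i-\partial_iX_i$. By Jensen's inequality, $I[x]\le E(\sum_i\delta_i)^2$. For $i\ne j$, two integrations by parts give $E\delta_i\delta_j=E[\partial_jX_i\,\partial_iX_j]$. Therefore
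$$I[x]\lesssim\sum_iE\Big[\beta(\varepsilon_i)^2X_i^2+\sum_j(\partial_jX_i)^2\Big].$$

*Reduction to pairs.* Let $b_{ij}=\beta(\varepsilon_j)+\beta(s_{ij})$. Every partial derivative of $h_i$ has the form $\sum_{j\ne i}\omega_{ij}(x_j-h_i)\,\partial\ln k_{ij}$. The function $\ln k_{ij}$ depends only on $u_i$ and $u_j$, and its derivatives are $\lesssim b_{ij}$ in absolute value. Hence
$$\sum_j(\partial_jX_i)^2\lesssim\sum_{j\ne i}\omega_{ij}b_{ij}^2(\Delta_{ij}^2+X_i^2).$$
Since $X_i^2\le\sum_j\omega_{ij}\Delta_{ij}^2$, we obtain
$$I[x]\lesssim\sum_{i\ne j}\Delta_{ij}^2\,E\Big[\omega_{ij}\Big(\beta(\varepsilon_i)^2+b_{ij}^2+\sum_{l\ne i,j}\omega_{il}b_{il}^2\Big)\Big].\tag{15}$$

*Conditional moments.* Condition on $u_i$. The $z_{ij}$ with $j\ne i$ are then independent. Up to constants, the density of $z_{ij}$ at $z$ lies between $\bar F(|s_{ij}|)e^{-|z|}$ and $\bar F(|s_{ij}|)e^{|z|}$. Also $k_{ij}\le4e^{-2|z_{ij}|}$, and $b_{ij}\lesssim\beta(s_{ij})\beta(z_{ij})$ because $\Psi'\gtrsim1$. It follows that
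$$E[k_{ij}\mid u_i]\asymp\bar F(|s_{ij}|),\qquad E[k_{ij}b_{ij}^2\mid u_i]\lesssim\beta(s_{ij})^2\bar F(|s_{ij}|).$$
For a suitable threshold $b_*\lessapprox1$, the event $b_{il}>b_*$ forces $|s_{il}|>4L$ or $|z_{il}|>4L$. The same bounds then give $E[k_{il}b_{il}^2;\,b_{il}>b_*\mid u_i]\lesssim m^{-2}$.

In (15), the terms with $b_{il}>b_*$ therefore have total conditional mean $\lesssim\bar F(|s_{ij}|)/m$, by independence and $\omega\le k$. The other terms of the sum over $l$ add up to at most $b_*^2$.

For everything except the terms with $b_{il}>b_*$, use $\omega_{ij}\le k_{ij}/(1+\sum_{l\ne i,j}k_{il})$, independence and Lemma 6. Altogether, the conditional mean in (15) is
$$\lessapprox\frac{\big(\beta(\varepsilon_i)^2+\beta(s_{ij})^2\big)\bar F(|s_{ij}|)}{1+\sum_{l\ne i,j}\bar F(|s_{il}|)}.$$
Restoring $l=i,j$ changes the denominator by a factor of at most 2. Finally, $\beta(s_{ij})\lesssim\beta(\varepsilon_i)+\beta(d_{ij})$. ∎

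**Proof of Lemma 4.** Since $\bar N'=S_1\ge S_b$, (12) gives
$$(\ln\Gamma)'(t)\le\min\Big(7\bar N'(t),\sqrt{7\bar N'(t)/t}\Big).\tag{16}$$
In particular, $\ln g$ is nondecreasing and 7-Lipschitz.

*Lower bound.* A sum of independent Bernoulli variables has a median within 1 of its mean (Jogdeo and Samuels, 1968). Conditioning on $Y_i=Y_j=1$ removes two summands. So $N(t)\ge\bar N(t)-3$ with conditional probability at least $1/2$, and on that event $G(t)\ge e^{-21}\Gamma(t)$.

*Upper bound.* Fix $t>0$ and let $K=(e^{28}-1)/28$. Put $\xi=N(t)-\bar N(t)$ and $V=\operatorname{Var}N(t)=\bar N(2t)-\bar N(t)$.

Suppose $\xi>0$, and let $t'=\min(\bar N^{-1}(N(t)),Kt)$. Concavity of $\bar N$ gives $\xi\ge V(t'-t)/(Kt)$. By (16) and Cauchy–Schwarz,
$$\ln\frac{\Gamma(t')}{\Gamma(t)}\le\min\Big(7\xi,\sqrt{7\xi(t'-t)/t}\Big)\le a\xi,\qquad a=\min\big(7,\sqrt{7K/V}\big).$$
Beyond $Kt$ we use the Lipschitz bound. So in all cases,
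$$\ln\big(G(t)/\Gamma(t)\big)\le a\xi_++7\big(N(t)-\bar N(Kt)\big)_+.$$
By Cauchy–Schwarz, it suffices to bound $Ee^{4a\xi}$ and $Ee^{28(N(t)-\bar N(Kt))}$.

Bennett's bound gives $Ee^{4a\xi}\le\exp(V(e^{4a}-1-4a))$. This is $O(1)$, since $a\le7$ and $Va^2\le7K$.

The second expectation equals $\prod_i\exp\big(28(y_i^K-\phi(y_i))\big)$, where $\phi(y)=-\frac1{28}\ln(1-(1-e^{-28})y)$. The function $\phi$ is a probability generating function with mean $K$. Jensen's inequality gives $\phi(y)\ge y^K$, so the product is at most 1. ∎

**Proof of Lemma 5.** Let $A_b=\sum_{i\in\mathcal B_b}\lambda_iy_i$, and let $\lambda_b^-$ be the least rate in $\mathcal B_b$. The expression decreases after $s_B$, so assume that $t$ lies in some phase $c$.

*Blocks $b<c$.* The term $\Gamma v_bA_b$ is at most 1 at time $s_b$. By (11), its logarithmic derivative is at most 0 after $s_b$, and at most $-\lambda_b^-/2\le-1/(16s_b)$ after $s_{b+1}$. For $b\le c-3$ we have $t-s_{b+1}\ge s_{c-1}/2\ge2^{c-b-2}s_b$, so the term is at most $\exp(-2^{c-b-6})$. These blocks contribute $O(1)$.

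*Blocks $b\ge c$.* Let $r_k=A_k(s_k)/S_k(s_k)\le1$, so that $v_b-v_{b-1}=r_{b-1}v_b$. Summation by parts gives
$$\Gamma\sum_{b\ge c}v_bA_b=1+\sum_{b>c}r_{b-1}\,\Gamma v_bS_b.$$
Let $\bar\lambda_b=-S_b'/S_b$, a weighted mean of the rates in $\mathcal L_b$. It is nonincreasing in $b$. The function $\Gamma v_bS_b$ equals 1 at time $s_{b-1}$, and its logarithmic derivative in phase $k<b$ is $\bar\lambda_k-\bar\lambda_b\ge0$.

The fraction $A_k/S_k$ decreases in time, so it is at least $r_k$ throughout phase $k$. For $k\le b-2$, (11) then gives
$$\bar\lambda_k-\bar\lambda_b\ge r_k(\lambda_k^--\Lambda_{k+2})\ge r_k/(16s_k).$$
Phase $k$ has length at least $s_k/2$. Hence
$$\sum_{b>c}r_{b-1}\Gamma(t)v_bS_b(t)\le\sum_{b>c}r_{b-1}\exp\Big(-\frac1{32}\sum_{k=c+1}^{b-2}r_k\Big)\le1+e^{1/32}\int_0^\infty e^{-z/32}\,dz,$$
which is an absolute constant. ∎
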